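# PROBE OR GUESS: A SHARP WORST-CASE THRESHOLD FOR SUBMODEL EXTRACTION IN RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In model-heterogeneous federated learning (FL), each client holds a masked submodel of one global network. How much must the mask depend on the task? We answer this question in the worst case over tasks, for fully connected ReLU networks of fixed depth, with equal input and hidden widths tending to infinity and with $d$ maskable weights. Fix densities $0<\gamma\le\gamma'<1$. For a mask of density $\gamma'$ to match the best mask of density $\gamma$, it is necessary and sufficient to select it using

$$\big(H(\gamma)-\gamma'H(\gamma/\gamma')+o(1)\big)\,d$$

bits, where $H$ is the binary entropy. The threshold is all-or-nothing. Below it, there is a task that a density-$\gamma$ submodel solves perfectly, while every available mask performs at chance for every choice of real weights. For instance, a fixed mask keeping 99% of the weights can be useless where a learned mask keeping 1% makes no errors. We also construct a task on which no shared parameter vector of this global model is near-optimal at two given budgets. The hard tasks have polynomially small margins.

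## 1 INTRODUCTION

Federated learning (McMahan et al., 2017) trains one model on many devices whose resources differ widely. A standard response is to give each client a submodel, obtained by masking the global model. Static extraction fixes the masks before training (Diao et al., 2021; Horváth et al., 2021). Rolling extraction moves a window over the neurons (Alam et al., 2022). Architecture probing, as in FedMAP (Anonymous, n.d.), learns a probabilistic mask from the data and uses it with one parameter vector to serve every budget.

Two beliefs motivate probing. The first is that predefined masks cannot reach the joint optimum over weights and masks. The second is that one training run can fit all budgets. The analysis of FedMAP bounds the progress of a round in terms of the mismatch with an optimal mask. Such an upper bound does not show that a mismatch must hurt. A deep network might repair a poor mask by retraining its weights, reassigning its neurons, or moving computation between layers, especially if it may keep many more weights.

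We prove that in the worst case these repairs save essentially nothing. The elementary way to match an unknown sparse submodel is to choose a denser mask that contains it. We show that this covering strategy uses the optimal number of bits to first order. With fewer bits, even beating a coin flip is impossible.

**Contribution.** Our results concern fixed-depth ReLU networks, constant densities, large width and worst-case tasks.

- We determine the exact first-order tradeoff between the capacity of a mask and the information needed to select it (Theorem 3.2 and Corollary 3.3). The lower bound holds for all real weights, and hence for every training algorithm.
- We construct tasks on which any network of the global architecture that beats chance must reproduce almost all weights of a hidden sparse network, in every layer, up to permutation and scaling (Theorem 4.2). The resulting bound on the first-layer mask survives polynomial widening (Theorem 4.3).
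- For any two distinct budgets, we give one task on which sharing the parameters of the global model costs at least $1/6-o(1)$ in error at one of the budgets (Theorem 5.1).

## 2 RELATED WORKS

**Submodel Extraction in Federated Learning.** Convergence analyses bound the gradient norm by a vanishing term plus a masking error (Zhou et al., 2023; Wu et al., 2024; Afzal et al., 2026). Shulgin & Richtárik (2024) exhibit an irreducible bias of subnetwork training on quadratics. These results concern particular algorithms. We bound the best error that any weights can achieve on the extracted mask.

**Fixed and Learned Masks.** Gadhikar et al. (2023) show that random masks can represent any target, given an extra layer and logarithmically more width. They also give a width lower bound for exact representation with one hidden layer. Ferré et al. (2026) separate neuron pruning from weight pruning in the strong lottery ticket setting, where weights are not trained.

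The closest work is Kumar et al. (2024), from which we take the idea of measuring a mask by its mutual information with the data. For general function classes, they show that smooth interpolation below the noise level requires a large sum of parameter count and mutual information. They leave the optimal tradeoff between the two open. We determine it, with its constant, for worst-case population error in our ReLU model. We assume no label noise, Lipschitz bound or weight bound.

**Identifiability and Depth Separation.** Exact equality of ReLU functions often determines the parameters up to symmetry (Phuong & Lampert, 2020; Rolnick & Kording, 2020; Grillo & Montúfar, 2026). That literature reads weights from the bends between linear regions, and so do we. Our hypothesis is only a small advantage in classification, on a distribution that we design. Linearizing a competing network one layer at a time on small cells is the idea behind the depth hierarchy of Safran (2026). Here the competitor has the full depth, and the difficulty is to control the neurons that survive linearization.

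## 3 PRELIMINARY AND THEORETICAL ANALYSIS ON SUBMODEL EXTRACTION

Model-heterogeneous FL minimizes an average of client losses $F_i(\tilde{\mathbf x}\odot\mathcal M_i)$ over a parameter vector $\tilde{\mathbf x}$ and masks $\mathcal M_i\in\{0,1\}^d$. A mask has *capacity* $\gamma$ if it has at most $\gamma d$ ones. Our lower bounds hold even when all clients have the same data distribution.

**Assumption 3.1 (Global model).** The global model has $n$ inputs, $L\ge1$ fully connected hidden layers of $n$ neurons with activation $\sigma(z)=\max(z,0)$, and one linear output. Masks act on the $d=Ln^2$ entries of the hidden weight matrices $B_1,\dots,B_L$. The $O(n)$ biases and output weights are always kept. All parameters may be arbitrary reals.

Throughout, $L$ and the capacities are fixed and $n$ is sufficiently large. A *task* $\mathcal D$ is a distribution on $[0,1]^n\times\{\pm1\}$. A network predicts $+1$ if its output is positive and $-1$ otherwise. Its misclassification probability is denoted $\mathrm{err}$.

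A network is *at chance* if $|\mathrm{err}-\frac12|\le n^{-1/2}$. A mask is *useful* for $\mathcal D$ if some choice of parameters on it is not at chance. A *menu* is a set of masks chosen before the task is known. Selecting from a menu of size $2^b$ uses $b$ bits, and the selection may use full knowledge of the task.

**Case study: Covering.** Let $k=\lfloor\gamma d\rfloor$ and $k'=\lfloor\gamma'd\rfloor$, where $\gamma\le\gamma'$. A uniformly random $k'$-set contains a given $k$-set with probability $\binom{k'}{k}/\binom dk=2^{-(R+o(1))d}$, where

$$R=R(\gamma,\gamma')=H(\gamma)-\gamma'H(\gamma/\gamma').\tag{1}$$

Strict concavity of $H$ gives $R>0$ when $\gamma'<1$. Draw $\lceil d\binom dk/\binom{k'}k\rceil$ such sets independently. The probability that some $k$-set lies in none of them is at most $2^de^{-d}<1$. This is the classical covering argument (Erdős & Spencer, 1974). A mask can imitate any mask that it contains, so this proves part (i) of our main theorem.

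**Theorem 3.2.** *Under Assumption 3.1, fix $0<\gamma\le\gamma'<1$ and $0<\varepsilon<R/2$. For all sufficiently large $n$:*

*(i) There is a menu of at most $2^{(R+\varepsilon)d}$ masks of capacity $\gamma'$ that, on every task, contains a mask at least as good as every mask of capacity $\gamma$.*

*(ii) There is a random task $\mathcal D$, always solved with zero error by a submodel of capacity $\gamma$, such that every fixed mask $\mathcal M$ of capacity $\gamma'$ satisfies*

$$\Pr[\mathcal M\text{ is useful for }\mathcal D]\le2^{-(R-\varepsilon)d}.\tag{2}$$

*In particular, for any menu of at most $2^{(R-2\varepsilon)d}$ masks of capacity $\gamma'$, with probability at least $1-2^{-\varepsilon d}$ every network on every mask of the menu is at chance.*

The same constant governs probabilistic masks.

**Corollary 3.3.** *For the task of Theorem 3.2(ii), suppose a randomized procedure returns a mask $\hat{\mathcal M}$ of capacity $\gamma'$ that is useful with probability $s$. Then $I(\mathcal D;\hat{\mathcal M})\ge s(R-\varepsilon)d-1$ bits. Conversely, for every $s\in[0,1]$, a procedure with $I(\mathcal D;\hat{\mathcal M})\le s(R+\varepsilon)d+1$ returns a mask admitting zero error with probability at least $s$.*

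**Remark 3.4.** If the procedure sees the task only through a training set, data processing gives the same lower bound on the information between the mask and that set. Part (i) of the theorem is an existence statement and gives no efficient search. Part (ii) concerns a designed distribution, and does not imply that static masks fail on natural data.

## 4 A TASK THAT DETERMINES ITS OWN ARCHITECTURE

### 4.1 PROBLEM CONSTRUCTION AND DATA GENERATION RULES

Below, $\|\cdot\|$ is the sup norm. Fix an integer $a\ge1$. We take $a=1$ except in Theorem 4.3. Set

$$W=n^a,\qquad\delta=W^{-3L-14},\qquad t_l=\lceil\ln^2n\rceil^{L+1-l}\quad(0\le l\le L+1).$$

**The teacher.** Let $Z_1,\dots,Z_L$ be $n\times n$ matrices with independent entries. Each entry is nonzero with probability $\gamma-n^{-1/2}$, and is then uniform on $\{1,2,3,4\}$. Put $A_l=I+Z_l/n$, and let $A_{L+1}$ be the all-ones $n\times n$ matrix. Layer $l$ of the teacher maps the previous activations $z$ to the pre-activations $(A_lz-\frac12\mathbf 1)/\delta$. All coordinates of layer $L+1$ are equal, and their common value is the output.

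**The data.** Draw a uniformly random chain $T_{L+1}\subset\dots\subset T_0\subset[n]$ with $|T_l|=t_l$, and let $Q_l=[-1,1]^{T_l}$. At level $l\in\{0,\dots,L\}$, write

$$C=T_{l+1},\quad K=T_l\setminus C,\quad G=A_{l+1}[C,C],\quad S=A_{l+1}[C,K].$$

For $u\in[-\frac1n,\frac1n]^K$ and $p'\in Q_{l+1}$, define $p=\Phi_l(u,p')\in\mathbb R^{T_l}$ by

$$p_K=u,\qquad p_C=G^{-1}\big(\tfrac12\mathbf 1+\delta p'-S\sigma(u)\big).\tag{3}$$

The entries of $G-I$ are $O(1/n)$ and those of $S$ lie in $[0,1]$. Hence $p_C=\frac12\mathbf 1+o(1)$ and $p\in Q_l$.

Draw independent uniform vectors $u^0,\dots,u^L$ and an independent uniform label $y\in\{\pm1\}$. Set $p^{L+1}=y$ and $p^l=\Phi_l(u^l,p^{l+1})$. The input is $\sigma(p^0)$, padded with zeros. Call this task $\mathcal D_Z$.

The teacher has zero error. Indeed, suppose its layer-$l$ activations are $\sigma(p^l)$ on $T_l$ and zero elsewhere. By (3), the next pre-activations equal $p^{l+1}$ on $C$. For $l<L$ they are negative off $C$, because $1/n+4t_l/n<1/2$. By induction, the output is $y$.

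The teacher's weights are polynomial in $n$. The two labels give inputs within distance $O(\delta^{L+1})$, so the margin is polynomially small.

**Solution Overview.** Revealing $u^l$ confines the input to a smaller cube, on which one more layer of any competing network is affine. A neuron of the next layer can change sign on that cube only if it follows almost all the bends of a teacher neuron. We show that the identity of this teacher neuron is fixed by the competitor's weights and does not vary with the input. If many teacher neurons in one layer are not followed, the competitor falls a layer behind and never recovers. Its prediction is then independent of $y$.

### 4.2 IDENTIFICATION

Fix $0<\rho<1/8$ and put $\rho'=\gamma^3\rho/300$. We call $Z$ *$\rho$-regular* if the following hold for each $l\in[L]$.

- **(R1)** The number of nonzero entries of $Z_l$ lies between $(\gamma-2n^{-1/2})n^2$ and $\gamma n^2-n$.
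- **(R2)** For each $J\subset[n]$ with $|J|\ge\rho n$, there is a set $E_l(J)$ of at most $t_0\ln n$ indices with the following property. Let $\mu_1,\mu_2,\mu_3\ne0$ be supported on a common set of at most $2t_0$ indices outside $E_l(J)$. Then more than $2\rho'n$ indices $j\in J$ satisfy $|(\mu_i^\top A_l)_j|\ge\|\mu_i\|/(4n)$ for all three $i$.

By (R1), the teacher has capacity $\gamma$.

**Proposition 4.1.** *For fixed $\rho$, $Z$ is $\rho$-regular with probability $1-o(1)$.*

**Theorem 4.2.** *Let $Z$ be $\rho$-regular and $n$ sufficiently large. Suppose a network as in Assumption 3.1 is not at chance on $\mathcal D_Z$. Then there are permutations $\pi_0=\mathrm{id},\pi_1,\dots,\pi_L$ and nonzero reals $r_{l,v},r'_{l,j}$, with $r'_{1,j}=1$, such that in each layer $l\in[L]$,*

$$B_l[\pi_l(v),\pi_{l-1}(j)]=(1\pm\tfrac1n)\,r_{l,v}\,r'_{l,j}\,A_l[v,j]\tag{4}$$

*for all but $4\rho n^2$ of the pairs $(v,j)$ with $A_l[v,j]\ne0$.*

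Here $1\pm\frac1n$ denotes a factor within $\frac1n$ of one. The proofs are in Appendices A–C.

### 4.3 WIDER GLOBAL MODELS

Theorem 4.2 uses that the competitor is no wider than the teacher, as is the case for submodels of one global model. The obstruction in the first layer does not need this.

**Theorem 4.3.** *Fix $a$, and let $\gamma,\gamma',\varepsilon$ be as in Theorem 3.2. For sufficiently large $n$, there is a random task, always solved exactly by a capacity-$\gamma$ submodel of the width-$n$ model, with the following property. Consider any ReLU architecture with $L$ hidden layers of widths at most $n^a$. Every fixed mask keeping at most $\gamma'n^2$ first-layer weights is useful with probability at most $2^{-(R-\varepsilon)n^2}$, even if it keeps all later weights.*

## 5 CONSEQUENCES FOR EXTRACTION STRATEGIES

### 5.1 STATIC, ROLLING AND PROBED MASKS

**Neuron selection.** Static and rolling extraction choose subsets of neurons. So do data-dependent methods that rank neurons by importance. There are at most $2^{(L+1)n}=2^{o(d)}$ such masks. Hence, for any fixed $0<\gamma\le\gamma'<1$, one task that is solvable at capacity $\gamma$ puts all such submodels of capacity $\gamma'$ at chance. This concerns the submodels that clients hold, and not a full model assembled on the server.

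**Probing individual weights.** Extra capacity replaces information only slowly. For $\gamma=1/64$, Eq. (1) gives:

| Capacity $\gamma'$ | 1/64 | 1/16 | 1/4 | 1/2 |
|---|---|---|---|---|
| Bits per global weight | 0.116 | 0.065 | 0.032 | 0.016 |

### 5.2 ONE TRAINING FOR TWO BUDGETS

Even unlimited probing does not make one parameter vector suffice. Let $\mathrm{err}^*(\gamma)$ be the infimum of the error over submodels of capacity $\gamma$.

**Theorem 5.1.** *Under Assumption 3.1, fix $0<\gamma_1<\gamma_2<1$ and $0<\theta<1/2$. For sufficiently large $n$, there is a task with*

$$\mathrm{err}^*(\gamma_1)\le\tfrac{1-\theta}2+n^{-1/2},\qquad\mathrm{err}^*(\gamma_2)\le\tfrac\theta2+n^{-1/2},$$

*such that for every $\tilde{\mathbf x}$ and all masks $\mathcal M_1,\mathcal M_2$ of capacities $\gamma_1,\gamma_2$, nested or not,*

$$\mathrm{err}(\tilde{\mathbf x}\odot\mathcal M_1)\ge\tfrac12-n^{-1/2}\quad\text{or}\quad\mathrm{err}(\tilde{\mathbf x}\odot\mathcal M_2)\ge\tfrac{1-\theta}2-n^{-1/2}.$$

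Thus either the small submodel guesses, or the large one gains essentially nothing from its extra budget. For $\theta=1/3$, one of them has excess error at least $1/6-o(1)$. This example depends on the fixed width, since a model of width $2n$ could store both solutions side by side. Appendix D contains the remaining proofs.

## 6 CONCLUSION

For fixed-depth ReLU networks of large equal width and masks of constant density, architecture probing needs $H(\gamma)-\gamma'H(\gamma/\gamma')$ bits per weight in the worst case. Below this rate, no retraining of the weights beats chance. Weight sharing imposes a separate cost that probing cannot remove. We have not determined the exact rate for wider deep competitors, or whether the threshold persists on tasks with constant margin.

## A PROOF OF PROPOSITION 4.1

Chebyshev's inequality gives (R1). For (R2), fix $l$ and $J$. Call a set $V$ of at most $2t_0$ rows *bad* if the conclusion of (R2) fails for some triple supported on $V$.

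Fix $V$ and a triple supported on it with $\|\mu_i\|=1$. Choose $v_i$ with $|\mu_i(v_i)|=1$. For $j\in J\setminus V$, all entries $Z_l[v_i,j]$ are nonzero with probability at least $(\gamma/2)^3$. Condition on this event. Given the other entries, at most one of the four values of $Z_l[v_i,j]$ makes $|(\mu_i^\top Z_l)_j|<1/2$. So, unconditionally, all three forms have absolute value at least $1/2$ with probability at least $\gamma^3/32$.

Columns are independent and $|J\setminus V|\ge\rho n/2$. By the Chernoff bound, at least $\gamma^3\rho n/128>2\rho'n$ columns have this property, except with probability $e^{-\Omega(n)}$.

Take a union bound over the $e^{o(n)}$ normalized triples on the grid of mesh $1/(32t_0)$. Rounding to this grid changes each form by at most $1/4$. Also $(\mu^\top A_l)_j=(\mu^\top Z_l)_j/n$ for $j\notin V$. Hence $V$ is bad with probability at most $e^{-cn}$, for a constant $c>0$.

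Disjoint sets are bad independently, and there are $e^{o(n)}$ sets $V$. Fix an integer $r>1/c$. The probability that some $J$ has $r$ disjoint bad sets is at most $2^ne^{-rcn+o(n)}=o(1)$. Otherwise, let $E_l(J)$ be the union of a maximal disjoint family of bad sets. It has at most $2rt_0$ elements and meets every bad set. ∎

## B THE ONE-LAYER LEMMA

Fix the chain and a level $l$. Use $C,K,G,S$ from Section 4.1, and put $t=t_l$ and $\kappa=(|C|+3)\log_2(W+1)$. The matrices $G$ and $G^{-1}$ and their transposes have operator norm at most $2$ for $\|\cdot\|$. Moreover,

$$(G^{-1}S)[v,j]\ge\tfrac1{2n}\quad\text{whenever }S[v,j]\neq0.\tag{5}$$

This holds because $G^{-1}S-S$ has entries $O(t/n^2)$ for $l<L$, and $G=1$ for $l=L$.

A function $g$ is *stable* on a set if $\mathbf 1[g>0]$ is constant there.

**Lemma B.1.** *Assume that each row of $S$ has at least $\kappa$ nonzero entries, and let $W^7\delta\le\tau\le W^{-7}$. Let $g_i$ be at most $W$ affine functions on $\mathbb R^{T_l}$ with*

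$$\|\nabla g_i-\beta_ie_{\psi(i)}\|\le\tau|\beta_i|,\qquad\beta_i\ne0,\quad\psi(i)\in T_l.$$

*Let $J\subset K$ be such that each $j\in J$ equals $\psi(i)$ for at most one $i$. Consider at most $W$ functions $h=h_0+\sum_ib_i\sigma(g_i)$, with $h_0$ affine. For each of them and each $j\in J$, put $c_j=b_i|\beta_i|$ if $\psi(i)=j$, and $c_j=0$ if there is no such $i$.*

*With probability at least $1-4W^{-2}$ over $u$, each $h$ satisfies the following.*

1. *On $Q_{l+1}$, the function $p'\mapsto h(\Phi_l(u,p'))$ is affine. Write its gradient as $\delta\lambda$.*
2. *If this function is not stable on $Q_{l+1}$, then $\lambda\neq0$, and for all but $\kappa$ indices $j\in J$,*

$$\mathrm{dist}\big((\lambda^\top S)_j,\{0,c_j\}\big)\le n\tau\|\lambda\|.$$

*Proof.* Using $\sigma(g)=\sigma(-g)+g$, we may assume that every $\beta_i>0$. Let $q=q(u)=\Phi_l(u,0)$.

**Step 1: The gates are fixed near $q$.** Let $\hat g_i(p)=g_i(0)+\beta_ip_{\psi(i)}$. We claim that, except with probability $2W^{-2}$,

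$$|\hat g_i(q)|>W^{-6}\beta_i\quad\text{for all }i.\tag{6}$$

If $\psi(i)\in K$, the failure probability for $i$ is at most $nW^{-6}$. Suppose $\psi(i)=v\in C$. Except with probability $2^{-\kappa}\le W^{-3}$, some $j$ with $S[v,j]\ne0$ has $u_j>0$. Condition on all signs and on the coordinates other than the first such $j$. By (5), $q_v$ is then uniform on an interval of length at least $1/(2n^2)$. So the failure probability for $i$ is at most $W^{-3}+4n^2W^{-6}$. A union bound proves the claim.

On $Q_l$ we have $|g_i-\hat g_i|\le\tau t\beta_i$, and $\tau t+2\delta<W^{-6}$. Under (6), each $g_i$ therefore has the sign of $\hat g_i(q)$ within distance $2\delta$ of $q$. This ball contains $\Phi_l(u,Q_{l+1})$, and $h$ is affine on it. Define $\alpha\in\mathbb R^K$ and $\lambda\in\mathbb R^C$ by $\nabla h(q)=(\alpha,G^\top\lambda)$. Then

$$h(\Phi_l(u,p'))=h(q)+\delta\lambda^\top p',\qquad\partial_{u_j}h(q(u))=\alpha_j-(\lambda^\top S)_j\mathbf 1[u_j>0].$$

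This proves the first assertion.

**Step 2: An unstable function has small derivatives in $u$.** With the other coordinates fixed, $u_j\mapsto h(q(u))$ has at most $2(W+1)$ affine pieces. On each piece, the set where $|h|<W^{-6}|\partial_{u_j}h|$ has length at most $2W^{-6}$. So, except with probability $4tW^{-3}\le W^{-2}$, we have $|\partial_{u_j}h|\le W^6|h(q)|$ for all $j$ and all $h$.

If $h$ is unstable, then $\lambda\ne0$ and $|h(q)|\le\delta t\|\lambda\|$. It follows that

$$\big|\alpha_j-(\lambda^\top S)_j\mathbf 1[u_j>0]\big|\le\tau\|\lambda\|\quad(j\in K),\qquad\|\nabla h(q)\|\le t\|\lambda\|.\tag{7}$$

**Step 3: Separating the coordinates.** Condition on $u_{K\setminus J}$ and consider the gates $\mathbf 1[\hat g_i(q)>0]$.

- Those with $\psi(i)\in K\setminus J$ are now fixed.
- Those with $\psi(i)\in C$ form a vector $z$ with at most $(W+1)^{|C|}$ possible values.
- The gate with $\psi(i)=j\in J$ is a nondecreasing function $\chi_j(u_j)\in\{0,1\}$. Put $\chi_j=0$ if there is no such gate.

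Under (6), we therefore have

$$\nabla h(q)=\phi_z+\sum_{j\in J}c_j\chi_j(u_j)(I+F)e_j,$$

where the vector $\phi_z$ depends only on $z$, and $F$ is a fixed matrix with entries at most $\tau$ in absolute value. Define

$$(\tilde\alpha,G^\top\tilde\lambda)=(I+F)^{-1}\phi_z,\qquad s_j=(\tilde\lambda^\top S)_j,\qquad\zeta=8\tau t^3\|\tilde\lambda\|,$$

$$\Delta_j(u_j)=\tilde\alpha_j+c_j\chi_j(u_j)-s_j\mathbf 1[u_j>0].$$

For each possible $z$, the quantities $\tilde\alpha,\tilde\lambda,s_j,\zeta$ are deterministic.

Suppose (6) and (7) hold. Then $(I+F)^{-1}\nabla h(q)$ is within $2\tau t^2\|\lambda\|$ of $\nabla h(q)$, however large the $c_j$ are. Comparing the coordinates in $C$ gives

$$\|\tilde\lambda-\lambda\|\le4\tau t^2\|\lambda\|,\qquad|s_j-(\lambda^\top S)_j|\le4\tau t^3\|\lambda\|.\tag{8}$$

Comparing the coordinates in $J$ gives $|\Delta_j(u_j)|\le7\tau t^3\|\lambda\|\le\zeta$ for every $j\in J$.

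**Step 4: Each wrong bend costs a factor of two.** Call $j\in J$ *wrong for $z$* if $\mathrm{dist}(s_j,\{0,c_j\})>2\zeta$. For $u^-<0<u^+$, we have

$$\Delta_j(u^+)-\Delta_j(u^-)\in\{-s_j,\ c_j-s_j\}.$$

So for a wrong $j$, the inequality $|\Delta_j|\le\zeta$ can hold on only one side of zero. It has probability at most $1/2$, independently over $j$.

If $z$ has more than $\kappa$ wrong indices, all these inequalities hold with probability at most $2^{-\kappa}$. A union bound over $z$ and $h$ costs at most $W^{-2}$. Outside this event, the realized $z$ of every unstable $h$ has at most $\kappa$ wrong indices. At the other indices, (8) bounds the distance in the second assertion by $21\tau t^3\|\lambda\|\le n\tau\|\lambda\|$. ∎

## C PROOF OF THEOREM 4.2

Fix a $\rho$-regular $Z$ and a network with $L$ hidden layers of widths at most $W$. Treat the inputs as layer $0$ and the output as layer $L+1$, with weights $B_{L+1}$. Put $\tau_l=W^{-7-3(L-l)}$.

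Set $E_{L+1}(J)=\emptyset$. The conclusion of (R2) holds trivially for $A_{L+1}$ and vectors with one nonzero entry, which is the only case we need at that layer.

**Labels.** We give some neurons $w$ a label $\psi(w)\in[n]$ and a scale $\beta_w\ne0$. These depend only on the weights and on $Z$. Input $j$ has label $j$ and scale $1$.

Suppose layer $l\le L$ has been labelled, and let $U_l$ be the set of labels not used in it. Define

$$J_l=\begin{cases}U_l&\text{if }|U_l|\ge\rho n,\\ \{j:\ j\text{ is used at most once in layer }l\}&\text{otherwise.}\end{cases}$$

If $|J_l|<\rho n$, the procedure stops. Otherwise, let $w$ be a neuron of layer $l+1$ and $j\in J_l$. Put $c^w_j=B_{l+1}[w,w']\,|\beta_{w'}|$ if $w'$ has label $j$, and $c_j^w=0$ if $j\in U_l$. A vector $\lambda\in\mathbb R^n$ *fits $w$ at $j$* if

$$\mathrm{dist}\big((\lambda^\top A_{l+1})_j,\{0,c^w_j\}\big)\le n\tau_l\|\lambda\|.$$

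An *explanation* of $w$ is a vector $\lambda\ne0$, supported on at most $t_{l+1}$ indices outside $E_{l+1}(J_l)$, that fits $w$ at all but $\rho'n$ indices of $J_l$.

For $l<L$, explanations are nearly unique. Let $\lambda\ne\hat\lambda$ both explain $w$, and apply (R2) to $\lambda,\hat\lambda,\lambda-\hat\lambda$. At one of the indices it supplies, both vectors fit. Neither form is close to zero there, so both are close to $c^w_j$. Thus $\|\lambda-\hat\lambda\|/(4n)\le n\tau_l(\|\lambda\|+\|\hat\lambda\|)$, which yields

$$\|\lambda-\hat\lambda\|\le\xi\|\hat\lambda\|,\qquad\xi=9n^2\tau_l.\tag{9}$$

For each hidden neuron $w$ that has an explanation, fix one, $\hat\lambda$. Call an index $v$ *heavy* if $|\hat\lambda_v|>\xi\|\hat\lambda\|$. By (9), heavy indices lie in the support of every explanation. If there are two or more, call $w$ *mixed* and leave it unlabelled. If $v$ is the only one, set $\psi(w)=v$ and $\beta_w=\delta\hat\lambda_v$.

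We record three consequences of these definitions.

**(a)** If $w$ in layer $l+1$ has label $v$, every explanation satisfies $\|\delta\lambda-\beta_we_v\|\le2\xi|\beta_w|\le\tau_{l+1}|\beta_w|$.

**(b)** If $w$ has label $v$, $\hat\lambda$ fits at $j$, and $A_{l+1}[v,j]\ne0$, then $c^w_j=(1\pm\frac1n)\hat\lambda_vA_{l+1}[v,j]$. Indeed, $A_{l+1}[v,j]\ge1/n$, the other rows contribute at most $2t_0\xi|\hat\lambda_v|$, and $2t_0\xi+n\tau_l\le n^{-2}$.

**(c)** If $|U_l|\ge\rho n$, no neuron in a later layer has an explanation, including the output. In layer $l+1$ we have $c^w=0$, so (R2) excludes every $\lambda$. If $l<L$, then $U_{l+1}=[n]$ and the argument repeats.

**Lemma C.1.** *Suppose the procedure never stops, each layer has at most $n/\rho'$ mixed neurons, and the output has no explanation. Then the network is at chance.*

*Proof.* We first show that, with probability $1-\mathrm{polylog}(n)/n$, the chain satisfies the following at every level $l$.

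1. $C$ is disjoint from $E_{l+1}(J_l)\cup E_{l+1}([n])$.
2. No mixed neuron of layer $l+1$ has all its heavy indices in $C$.
3. Every row of $S$ has more than $\kappa$ nonzero entries.
4. For each $w$ in layer $l+1$ and each $\lambda$ supported on $C$, if $\lambda$ fails to fit at more than $\rho'n$ indices of $J_l$, then more than $\kappa$ of them lie in $K$.

The set $C$ is uniform. So item 1 fails with probability at most $2t_0^2\ln n/n$, and item 2 with probability at most $(n/\rho')(t_0/n)^2$.

Now condition on a set $C$ satisfying item 1. For fixed $w$, the set where $\lambda$ fails to fit is determined by the signs of at most $4n$ affine functions of $(\lambda,\|\lambda\|)\in\mathbb R^{|C|+1}$. An arrangement of $m$ hyperplanes in $\mathbb R^k$ has at most $(2m+1)^k$ faces. So there are at most $W(8n+1)^{|C|+1}$ such sets in total. Add to this family the supports of the rows of $A_{l+1}$ indexed by $C$. By (R2), each of these supports has more than $\rho'n$ elements.

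The set $K$ is uniform in $[n]\setminus C$, and $|K|\ge|C|(\ln^2n-1)$. Hoeffding's (1963) inequality holds for sampling without replacement. It shows that a set of more than $\rho'n$ indices meets $K$ in more than $\rho'|K|/4>\kappa$ points, except with probability $e^{-\rho'^2|K|/8}$. A union bound gives items 3 and 4 with failure probability $n^{-\omega(1)}$.

Fix such a chain and reveal $u^0,u^1,\dots$ in order. Once $u^0,\dots,u^{l-1}$ are known, the input is a function of $p^l\in Q_l$. We maintain the following invariant for $l\le L$.

> Each pre-activation $g_w$ in layer $l$ is affine on $Q_l$. Either it is stable there, or $w$ has a label $\psi(w)\in T_l$ and $\|\nabla g_w-\beta_we_{\psi(w)}\|\le\tau_l|\beta_w|$.

For $l=0$ this holds with $g_j=p^0_j$ on $T_0$ and $g_j=0$ elsewhere.

Given the invariant at level $l$, apply Lemma B.1 with $\tau=\tau_l$ and $J=J_l\cap K$. The $g_i$ are the unstable pre-activations of layer $l$, and the functions $h$ are the pre-activations of layer $l+1$. Stable neurons contribute to $h_0$. The coefficient $c_j$ in the lemma is either $c^w_j$ or $0$, so its conclusion implies a fit.

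Except with probability $4W^{-2}$, every neuron $w$ of layer $l+1$ now has an affine pre-activation on $Q_{l+1}$. If $w$ is unstable, with gradient $\delta\lambda$, then $\lambda$ fits at all but $\kappa$ indices of $J_l\cap K$. By items 1 and 4, $\lambda$ is an explanation supported on $C$. For $l<L$, item 2 shows that $w$ is not mixed. So it has a label in $C$, and (a) restores the invariant.

At $l=L$, the output has no explanation, so it is stable on $Q_{L+1}=[-1,1]$. The prediction is then the same for both labels. This event is independent of $y$, and it fails with probability $\mathrm{polylog}(n)/n\le n^{-1/2}$, uniformly in the weights. On the event, the error is exactly $1/2$. ∎

**Completing the proof.** For width $n$, at most $n/2$ labels are used more than once in a layer. So the procedure never stops, and each layer has at most $n$ mixed neurons. If the network is not at chance, Lemma C.1 gives the output an explanation. By (c), $|U_l|<\rho n$ for every $l\le L$.

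A layer has $n$ neurons, so the number of repeated labels is at most $|U_l|$. Hence all but $2\rho n$ labels are used exactly once. Let $\pi_l$ send these labels to their neurons, and extend it to a permutation.

Consider such a label $v$ in layer $l+1\le L$. Discard the at most $\rho n$ columns outside $J_l$, and the at most $\rho'n$ columns where $\hat\lambda$ does not fit. At each remaining column $j$ with $A_{l+1}[v,j]\neq0$, (b) gives $c^w_j\ne0$. So $j$ is used exactly once, and (4) holds with $r_{l+1,v}=\hat\lambda_v$ and $r'_{l+1,j}=1/|\beta_{\pi_l(j)}|$. Set all remaining scales to $1$. At most $2\rho n^2+2\rho n^2$ pairs per layer were discarded. ∎

## D PROOFS OF THE REMAINING RESULTS

**Lemma D.1.** *Consider the $m$ positions of $Z_1$, or the $m$ positions of $Z_1,\dots,Z_L$. Let $P$ be a fixed set of at most $\gamma'm$ of them. If $\rho$ is small enough in terms of $\gamma,\gamma',\varepsilon$, then*

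$$\Pr\big[\text{(R1) holds and at most }4\rho m\text{ of these positions are nonzero and outside }P\big]\le2^{-(R-\varepsilon/2)m}.$$

*Proof.* Under (R1), the support has size $k=(\gamma+o(1))m$. Each such support has probability $2^{-(H(\gamma)+o(1))m}$. The number of eligible supports is at most

$$\sum_k\sum_{i\le4\rho m}\binom mi\binom{\lfloor\gamma'm\rfloor}{k-i}.$$

By continuity of $H$, this is at most $2^{(\gamma'H(\gamma/\gamma')+\varepsilon/4)m}$ for small $\rho$ and large $n$. ∎

**Proof of Theorem 3.2(ii).** Take $\rho$ from Lemma D.1, and let $\mathcal D=\mathcal D_Z$ with $Z$ conditioned to be $\rho$-regular. By Proposition 4.1, conditioning increases probabilities by a factor of at most $1+o(1)$.

If $\mathcal M$ is useful, Theorem 4.2 shows that some permuted copy of $\mathcal M$ contains all but $4\rho d$ nonzero positions of $Z$. There are at most $(n!)^L=2^{o(d)}$ copies. Lemma D.1 and a union bound give (2). A further union bound gives the statement about menus. ∎

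**Proof of Corollary 3.3.** The event that $\hat{\mathcal M}$ is useful for $\mathcal D$ has probability $s$ under the joint law. By (2), it has probability at most $2^{-(R-\varepsilon)d}$ under the product of the marginals. Data processing for relative entropy gives $I(\mathcal D;\hat{\mathcal M})\ge s(R-\varepsilon)d-H(s)$.

For the converse, with probability $s$ return a member of the covering menu that contains the teacher's mask, and otherwise return the empty mask. The output has entropy at most $s(R+\varepsilon)d+1$. ∎

**Proof of Theorem 4.3.** Use the same conditioned task, now with $W=n^a$. Consider a network on the given mask. Since $J_0=[n]$, its first layer is labelled as in Appendix C. By (R2), each first-layer neuron with an explanation has more than $\rho'n$ nonzero weights. So at most $n/\rho'$ of them are mixed.

If $|U_1|\ge\rho n$, then by (c) the procedure never stops and no later neuron has an explanation. Lemma C.1 then shows that the network is at chance.

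A useful mask therefore supports a network with $|U_1|<\rho n$. Choose a neuron $w_v$ for each used label $v$. Let $P$ consist of the pairs $(v,j)$ for which the mask keeps $(w_v,j)$. Then $|P|\le\gamma'n^2$. By (b), at most $2\rho n^2$ nonzero positions of $Z_1$ lie outside $P$. For a fixed mask there are at most $(W+1)^n=2^{o(n^2)}$ possible sets $P$. Lemma D.1 with $m=n^2$ and a union bound finish the proof. ∎

**Proof of Theorem 5.1.** Choose $\rho>0$ with $5\rho<\gamma_2-\gamma_1$ and $8\rho<\gamma_1\gamma_2/20$. Draw independent teachers $Z$ and $Z'$ with densities $\gamma_1$ and $\gamma_2$.

With probability $1-o(1)$, both are $\rho$-regular and, by the Chernoff bound, the following holds. For all $v,v'$, the pair $(Z_1[v,j],Z'_1[v',j])$ equals $(1,1)$ for at least $\gamma_1\gamma_2n/20$ columns $j\notin\{v,v'\}$, and equals $(1,2)$ for at least $\gamma_1\gamma_2n/20$ such columns. Fix such teachers. We use two facts.

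*First, every submodel of capacity $\gamma_1$ is at chance on $\mathcal D_{Z'}$.* Otherwise, Theorem 4.2 and (R1) would give it at least $(\gamma_2-5\rho)d>\gamma_1d$ nonzero weights.

*Second, for every $\tilde{\mathbf x}$ and all masks $\mathcal M,\mathcal M'$, either $\tilde{\mathbf x}\odot\mathcal M$ is at chance on $\mathcal D_Z$, or $\tilde{\mathbf x}\odot\mathcal M'$ is at chance on $\mathcal D_{Z'}$.* Otherwise, apply (4) to both first layers. Each neuron corresponds to a row $v$ of $Z_1$ and a row $v'$ of $Z'_1$. Consider columns $j\notin\{v,v'\}$ where both entries are nonzero and neither is exceptional in (4). Both submodels keep the same shared weight at such a column. So $Z_1[v,j]/Z'_1[v',j]$ is constant over these columns up to a factor $1\pm3/n$, and it cannot take both values $1$ and $1/2$. Each of the $n$ neurons therefore has at least $\gamma_1\gamma_2n/20$ exceptional columns. This exceeds the permitted total of $8\rho n^2$.

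Now let $\mathcal D=\theta\mathcal D_Z+(1-\theta)\mathcal D_{Z'}$. Each teacher solves its own component. By the second fact with $\mathcal M=\mathcal M'$, it is at chance on the other component. This gives both bounds on $\mathrm{err}^*$.

If $\tilde{\mathbf x}\odot\mathcal M_1$ is at chance on $\mathcal D_Z$, the first fact shows that its error on $\mathcal D$ is at least $\frac12-n^{-1/2}$. Otherwise, the second fact shows that $\tilde{\mathbf x}\odot\mathcal M_2$ is at chance on $\mathcal D_{Z'}$. Its error on $\mathcal D$ is then at least $\frac{1-\theta}2-n^{-1/2}$. ∎
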